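# How far is αBB from the best convex underestimator? Sharp worst-case bounds for interval Hessians on a box

Claude

*Autonomous unpublished manuscript*

## Abstract

The αBB underestimator of a function of $n$ variables adds a separable quadratic whose coefficients are computed from an interval Hessian matrix. This paper determines, up to absolute constants, how much can be gained by any other construction. The domain is a box, and underestimators are compared by their maximum separation distance, in the worst case over the functions consistent with the interval matrix.

No additive perturbation chosen from this matrix, whatever its form, improves on the best α parameters by more than a factor $2\ln(2n)$. Convex perturbations can attain this order. Underestimators that are not additive can beat all additive ones by a factor of order $n$, which is the largest possible. This gain persists when the competitor is given intervals widened by any fixed factor below $\pi/2$, and it drops to order $\log n$ at $\pi/2$. With that widening, α parameters computed by one semidefinite program are within $O(\sqrt{\log n})$ of every convex perturbation. This order is attained by a single quadratic function, whose best difference-of-convex decomposition therefore beats all its quadratic decompositions by a factor that grows with $n$.

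## 1. Introduction

Deterministic global optimization of process models depends on convex underestimators. For terms without special structure, the standard choice is the αBB underestimator of Maranas and Floudas (1994). Adjiman *et al.* (1998) showed how to compute its parameters for general twice-differentiable functions from an interval enclosure of the Hessian. They proposed nine methods and compared them by the maximum separation distance between function and underestimator.

Much effort has since gone into reducing this distance. Skjäl and Westerlund (2014) and Hladík (2015) improved the calculation of α. The separable quadratic has been replaced by exponential terms (Akrotirianakis and Floudas, 2004) and by nondiagonal terms (Skjäl *et al.*, 2012). Floudas and Kreinovich (2007) justified the quadratic and exponential forms by invariance arguments. The related choice of a difference-of-convex (d.c.) decomposition was studied by Bomze and Locatelli (2004) and Ahmadi and Hall (2018). These works examine particular families. They do not say how much could be gained by the best construction of any kind.

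That question is answered here for three classes of competitors: convex additive perturbations, arbitrary additive perturbations, and arbitrary convex underestimators. Each class is compared with αBB twice. In the first comparison both sides use the same interval Hessian. In the second, α must be computed in polynomial time and the competitor's intervals are widened by $\pi/2$. All six ratios are determined up to absolute constants (Theorem 2.2).

The closest earlier results come from semidefinite relaxation. For a single quadratic function on a box, the relaxation loses a factor of order $\log n$ (Nemirovski *et al.*, 1999; Megretski, 2001; Alon *et al.*, 2006), and at most $\pi/2$ for the maximization of a convex form (Nesterov, 1998). Positive semidefiniteness of an interval matrix can be tested up to a factor $\pi/2$ in its radius (Ben-Tal and Nemirovski, 2002). The two logarithmic ratios in the second comparison follow by combining these arguments. The other four ratios, and the jump from $n$ to $\log n$ at $\pi/2$, appear to be new.

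All statements are worst-case statements about one interval matrix on one box. Methods that use more information, such as the enclosures on sub-boxes of Meyer and Floudas (2005), may do better on particular functions.

Section 2 defines the comparison and states the main theorem. Section 3 proves the upper bounds, and Section 4 constructs underestimators that attain them.

## 2. Assessment of underestimators based on an interval Hessian

### 2.1. The interval Hessian

Any box is mapped onto $B=[-1,1]^n$ by an affine scaling, which multiplies entry $(i,j)$ of the Hessian by the half-widths of variables $i$ and $j$. Only $B$ is therefore considered. The Euclidean norm is written $\|v\|$, the componentwise absolute value is $|v|$, and $\kappa=\sqrt{2/\pi}$.

Let $[H]=[A-R,A+R]$ be a symmetric interval matrix with midpoint $A$ and radius $R\ge0$. Its widening by a factor $t$ is $[H]_t=[A-tR,A+tR]$. Let $\mathcal F$ be the set of $C^2$ functions whose Hessians lie in $[H]$ throughout $B$. The nonconvexity allowed along a direction $v$ is

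$$\psi(v)=\max_{H\in[H]}\left(-\tfrac12v^THv\right)=\tfrac12\left(|v|^TR|v|-v^TAv\right).\tag{1}$$

Any quadratic form plus a nonnegative combination of products $|v_i||v_j|$ arises in this way. The matrices of Section 4 will be specified through $\psi$.

### 2.2. Classes of underestimators

An *additive perturbation* is a function $\varphi\le0$ on $B$ such that $f+\varphi$ is convex for every $f\in\mathcal F$. Its separation distance is $\sup_B(-\varphi)$. It need not be smooth, separable or easy to compute. Taking $f$ quadratic shows that

$$\delta_v\varphi(x):=\tfrac12\varphi(x+v)+\tfrac12\varphi(x-v)-\varphi(x)\ \ge\ \psi(v)\qquad\text{whenever }x\pm v\in B.\tag{2}$$

Conversely, a smooth $\varphi\le0$ is an additive perturbation if $\frac12v^T\nabla^2\varphi(x)v\ge\psi(v)$ for all $x\in B$ and all $v$. If $\varphi$ is convex, then $f=(f+\varphi)-\varphi$ is a d.c. decomposition.

The αBB perturbation is $-\sum_i\alpha_i(1-x_i^2)$ with $\alpha\ge0$. Its separation distance is $\sum_i\alpha_i$, and it is valid exactly when

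$$\psi(v)\le\sum_i\alpha_iv_i^2\qquad\text{for all }v.\tag{3}$$

Let $d_\alpha$, $d_{\rm cvx}$ and $d_{\rm add}$ be the infima of the separation distance over αBB perturbations, convex perturbations and all additive perturbations. No convex underestimator of $f$ exceeds its convex envelope $\operatorname{conv}f$. The best guarantee that any method can give is therefore

$$d_{\rm env}=\sup_{f\in\mathcal F}\ \sup_B\,(f-\operatorname{conv}f).$$

By definition, $d_{\rm env}\le d_{\rm add}\le d_{\rm cvx}\le d_\alpha$.

**Lemma 2.1.** *Let $\mu=\max_B\psi$. Then $\mu\le d_{\rm env}\le4\mu$ and $d_\alpha\le n\mu$.*

*Proof.* For $f(x)=\frac12x^THx$ and $v\in B$, the envelope at $0$ is at most $\frac12f(v)+\frac12f(-v)=\frac12v^THv$. Hence $d_{\rm env}\ge\mu$. For $f\in\mathcal F$ and $x,y\in B$, Taylor's theorem and $y-x\in2B$ give

$$f(y)\ge f(x)+\nabla f(x)^T(y-x)-4\mu.\tag{4}$$

The right-hand side is affine in $y$, so $\operatorname{conv}f(x)\ge f(x)-4\mu$. Finally, $\psi(v)\le\mu\|v\|_\infty^2$, so $\alpha_i=\mu$ satisfies (3). □

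### 2.3. Main result

Let $d_{\rm sdp}\ge d_\alpha$ be the separation distance of the α parameters given by the semidefinite program (5) below.

**Theorem 2.2.** *The inequalities of Table 1 hold for every symmetric $n\times n$ interval matrix. For all sufficiently large $n$, each of them is attained up to an absolute constant factor by some interval matrix with $d_\alpha>0$. This remains so when $d_{\rm sdp}$ is replaced by $d_\alpha$.*

Table 1. Largest possible gain over αBB

| Competitor | Same interval matrix | Competitor uses $[H]_{\pi/2}$ |
|---|---|---|
| Convex perturbations | $d_\alpha\le2\ln(2n)\,d_{\rm cvx}$ | $d_{\rm sdp}\le32\sqrt{\ln(2n)}\;d_{\rm cvx}([H]_{\pi/2})$ |
| All additive perturbations | $d_\alpha\le2\ln(2n)\,d_{\rm add}$ | $d_{\rm sdp}\le4\ln(2n)\,d_{\rm add}([H]_{\pi/2})$ |
| All convex underestimators | $d_\alpha\le n\,d_{\rm env}$ | $d_{\rm sdp}\le4\ln(2n)\,d_{\rm env}([H]_{\pi/2})$ |

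The inequalities follow from Lemma 2.1 and Theorems 3.1, 3.2 and 3.4. Sharpness follows from Theorem 4.3 for the last column, Theorem 4.4 for the first two entries of the middle column, and Theorem 4.5 for the remaining entry.

### 2.4. Illustrative example

Adjiman *et al.* (1998) test their methods on $\cos x\sin y-x/(y^2+1)$ over $[-1,2]\times[-1,1]$. The lower endpoints of their interval Hessian are $-0.84148$, $-3$ and $-40.84148$. After scaling by the half-widths $1.5$ and $1$,

$$\psi(1,1)=\tfrac12\,(0.84148\cdot2.25+2\cdot3\cdot1.5+40.84148)\approx25.87.$$

This equals the distance they obtain with the scaled Gerschgorin method. By Lemma 2.1, no underestimator can guarantee less from that interval matrix.

## 3. Rigorous bounds on the loss of the diagonal shift

### 3.1. Comparison with additive perturbations

A valid diagonal shift can be read off any perturbation by touching its graph from above with a smoothed maximum norm.

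**Theorem 3.1.** $d_\alpha\le2\ln(2n)\,d_{\rm add}$.

*Proof.* Let $\varphi$ be an additive perturbation with values in $[-g,0]$. It differs from a convex function by a quadratic, so it is continuous in the interior of $B$. Fix $r\in(\frac12,1)$ and convolve $\varphi$ with a smooth probability density supported in the interior of $(1-r)B$. The result $\varphi_r$ is smooth near $rB$ and has values in $[-g,0]$. By (2), it satisfies $\frac12v^T\nabla^2\varphi_r\,v\ge\psi(v)$.

Put $\beta=2\ln(2n)$ and

$$\rho(x)=\frac1\beta\ln\Big(\frac1n\sum_i\cosh\beta x_i\Big),\qquad p_i(x)=\frac{\cosh\beta x_i}{\sum_j\cosh\beta x_j}.$$

Then $\rho(0)=0$, $\rho(x)\ge\|x\|_\infty-\frac12$, and

$$\nabla^2\rho=\beta\operatorname{diag}(p)-\beta\nabla\rho\nabla\rho^T\preceq\beta\operatorname{diag}(p).$$

Take $\lambda>g/(r-\frac12)$. The function $\varphi_r-\lambda\rho$ is below $-g$ on the boundary of $rB$ and at least $-g$ at the origin. It therefore has an interior maximizer $x$, where $\nabla^2\varphi_r(x)\preceq\lambda\beta\operatorname{diag}(p(x))$. Thus $\alpha=\frac12\lambda\beta\,p(x)$ satisfies (3), and $d_\alpha\le\frac12\lambda\beta$. Now let $r\to1$ and $\lambda\to2g$. □

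The proof does not use the interval structure, so the theorem holds for every compact enclosure of the Hessian.

### 3.2. A polynomial-time α calculation

Deciding whether $d_\alpha=0$ is NP-hard (Nemirovskii, 1993). A tractable substitute is

$$d_{\rm sdp}=\min_{\alpha\ge0,\ z}\Big\{\sum_i\alpha_i:\ A+2\operatorname{diag}(\alpha)\succeq\operatorname{diag}(z)\succeq R\Big\}.\tag{5}$$

Every feasible α is valid, because $|v|^TR|v|\le\sum_iz_iv_i^2$. Fixing $z_i=\sum_jR_{ij}$ recovers Method II.3 of Adjiman *et al.* (1998). Problem (5) has $2n$ variables and can be solved to any prescribed accuracy in polynomial time. The next proof combines the Gaussian arguments of Ben-Tal and Nemirovski (2002) and Nemirovski *et al.* (1999).

**Theorem 3.2.** *Let $\psi'$ be the function (1) of $[H]_{\pi/2}$, and let $L^2=4\ln(2n)$. There is a random vector $\xi$ with*

$$\mathbb E\,\xi_i^2\le1\ \text{ for all }i,\qquad\mathbb E\|\xi\|_\infty^2<L^2,\qquad\mathbb E\,\psi'(\xi)\ge d_{\rm sdp}.\tag{6}$$

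*Consequently $d_{\rm sdp}\le L^2\,d_{\rm env}([H]_{\pi/2})$.*

*Proof.* Problem (5) is strictly feasible. By duality there are $Y,W\succeq0$ with $Y_{ii}=W_{ii}=\sigma_i^2\le1$, $\sigma_i\ge0$, and

$$2d_{\rm sdp}=\operatorname{tr}(RW)-\operatorname{tr}(AY)\le\sigma^TR\sigma-\operatorname{tr}(AY).$$

Let $\xi$ be centered Gaussian with covariance $Y$. If $c$ is the correlation of $\xi_i$ and $\xi_j$, then

$$\mathbb E|\xi_i\xi_j|=\tfrac2\pi\sigma_i\sigma_j\big(\sqrt{1-c^2}+c\arcsin c\big)\ge\tfrac2\pi\sigma_i\sigma_j .$$

This gives the last inequality in (6). Since $\mathbb E\,e^{\xi_i^2/4}\le\sqrt2$, Jensen's inequality gives $\mathbb E\|\xi\|_\infty^2\le4\ln(\sqrt2\,n)<L^2$. The final claim follows from $\psi'(\xi)\le\|\xi\|_\infty^2\max_B\psi'$ and Lemma 2.1. □

### 3.3. Comparison with convex perturbations

A convex perturbation does not decrease on average under a random displacement of mean zero. Such a displacement can be used to make room for a long step inside the box.

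**Lemma 3.3.** *Let $v$ be a random vector in $B$ with $\mathbb E|v_i|\le m\le1$ for all $i$. Then $\mathbb E\,\psi(v)\le16\,m\,d_{\rm cvx}$.*

*Proof.* Let $\varphi$ be a convex perturbation with values in $[-g,0]$, where $g>0$. Put $\rho(x)=\max\{0,\|x\|_\infty-\frac12\}$. Outside $\frac34B$, the function $\varphi-4g\rho$ is less than $-g\le\varphi(0)$. On $\frac34B$ it is continuous. Its maximum over $B$ is therefore attained at some $x\in\frac34B$.

Choose $s_i\in\{\pm1\}$ with $s_ix_i=|x_i|$, and define

$$y_i=x_i-\tfrac14s_i\big(|v_i|-\mathbb E|v_i|\big),\qquad x^\pm=y\pm\tfrac14v .$$

Then $\mathbb E\,y=x$, and

$$s_ix_i^\pm=|x_i|+\tfrac14\mathbb E|v_i|-\tfrac14\big(|v_i|\mp s_iv_i\big)\in\big[-\tfrac12,\ |x_i|+\tfrac m4\big].$$

Hence $x^\pm\in B$ and $\rho(x^\pm)\le\rho(x)+m/4$. Maximality of $x$ gives $\varphi(x^\pm)\le\varphi(x)+gm$.

Let $h$ be a subgradient of $\varphi$ at $x$. Inequality (2), applied at $y$, yields

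$$\varphi(x)+gm\ \ge\ \varphi(y)+\tfrac1{16}\psi(v)\ \ge\ \varphi(x)+h^T(y-x)+\tfrac1{16}\psi(v).$$

Taking expectations proves the lemma. □

**Theorem 3.4.** $d_{\rm sdp}\le32\sqrt{\ln(2n)}\;d_{\rm cvx}([H]_{\pi/2})$.

*Proof.* Take $\xi$ from (6). Put $Z=(\|\xi\|_\infty^2+c)^{1/2}$, with $c>0$ chosen so that $\mathbb EZ^2=L^2$. Let $\mathbb E'$ denote expectation under the probability density $Z^2/L^2$. The vector $v=\xi/Z$ lies in $B$, and by homogeneity

$$\mathbb E'v_i^2\le L^{-2},\qquad\mathbb E'\psi'(v)\ge L^{-2}d_{\rm sdp}.$$

Thus $\mathbb E'|v_i|\le1/L\le1$. Lemma 3.3, applied to $[H]_{\pi/2}$, gives $d_{\rm sdp}\le16L\,d_{\rm cvx}([H]_{\pi/2})$. □

## 4. Underestimators that outperform the diagonal shift

### 4.1. Penalty terms

In each construction, a large penalty confines the nonconvexity to a chosen set of directions.

**Lemma 4.1.** *Let $\psi_0$ and $q\ge0$ be continuous and homogeneous of degree two, and let $V=\{q=0\}$.*

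*(a) As $M\to\infty$, $\max_B(\psi_0-Mq)$ tends to $\max_{B\cap V}\psi_0$.*

*(b) Suppose $\psi_0>0$ on $V\setminus\{0\}$. Let $\varphi:B\to[-g,0]$ be convex, with $\delta_v\varphi(x)\ge\psi_0(v)$ whenever $v\in V$ and $x\pm v\in B$. Then there is a smooth convex $\varphi_1:B\to[-5g,0]$ such that, for all large $M$,*

$$\tfrac12v^T\nabla^2\varphi_1(x)v\ge\psi_0(v)-Mq(v)\qquad(x\in B,\ v\in\mathbb R^n).$$

*Proof.* (a) The maxima are at least $\max_{B\cap V}\psi_0\ge0$, so $q$ tends to zero at the maximizers. The claim follows by compactness.

(b) Let $\varphi_1(x)=5\,\mathbb E\varphi(x/2+\zeta)$, where $\zeta$ has a smooth density supported in $\frac14B$. For $v\in V$ one has $\frac12v^T\nabla^2\varphi_1v\ge\frac54\psi_0(v)$. Consider the compact set of pairs $(x,v)$ with $x\in B$, $\|v\|=1$ and $\frac12v^T\nabla^2\varphi_1(x)v\le\psi_0(v)$. None of them has $v\in V$, so $q$ is bounded away from zero on this set. Every sufficiently large $M$ therefore works. □

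### 4.2. Splitting a Gaussian distribution

Let $\theta_1,\dots,\theta_N$ be unit vectors forming a $\frac12$-net of the unit sphere of $\mathbb R^k$. The usual volume argument gives such a net with at most $5^k$ points, and repetition allows any larger $N$. Let $\Theta$ be the matrix with rows $\theta_i^T$. Then $\|\Theta w\|_\infty\ge\frac12\|w\|$.

Any $a\in\mathbb R^k$ equals $\|a\|\theta_i$, for some $i$, plus a remainder of norm at most $\|a\|/2$. Iteration gives a Borel map $\ell:\mathbb R^k\to\mathbb R^N$ with $\Theta^T\ell(a)=a$ and $\|\ell(a)\|_1\le2\|a\|$. Write $x[a]=\ell(a)^Tx$. This expression is linear in $x$, and

$$(\Theta w)[a]=w^Ta,\qquad|x[a]|\le2\|a\|\quad\text{if }\|x\|_\infty\le1 .$$

For a Gaussian vector $G$ in $\mathbb R^k$, possibly degenerate and with any mean, put

$$T(x,G)=\mathbb E\big(x[G]-2\|G\|\big).$$

This is affine in $x$. It lies in $[-4\,\mathbb E\|G\|,\,0]$ when $\|x\|_\infty\le1$.

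**Lemma 4.2.** *Let $G$ have mean $u$ and covariance $S$. Let $a=cSw$, where $c^2w^TSw\le1$. Then $S-aa^T\succeq0$. For $\gamma\in\mathbb R$, let $G_\gamma$ be Gaussian with mean $u+\gamma a$ and covariance $S-aa^T$. If $\gamma$ is standard normal, then*

$$\mathbb E_\gamma\,T\big(x+\operatorname{sign}(\gamma)\Theta w,\ G_\gamma\big)=T(x,G)+\kappa\,a^Tw .$$

*Proof.* By the Cauchy–Schwarz inequality, $(a^Ty)^2\le c^2(w^TSw)(y^TSy)\le y^TSy$ for all $y$. The mixture of the laws of $G_\gamma$ is the law of $G$, so $\mathbb E_\gamma T(x,G_\gamma)=T(x,G)$. The shift in $x$ adds $\mathbb E[\operatorname{sign}(\gamma)\,w^T(u+\gamma a)]=\kappa\,a^Tw$. □

This splitting resembles one step of stochastic localization (Eldan, 2013). The perturbations below are suprema over states that can be split, in the spirit of Burkholder (1984). Kalton *et al.* (2008) used an extremal construction of that kind for d.c. quadratic forms on Banach spaces.

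### 4.3. Underestimating a quadratic term

**Theorem 4.3.** *Let $n\ge5$ and $k=\lfloor\log_5n\rfloor$. There is an $n\times n$ matrix of radius $R=0$ for which*

$$d_\alpha\ge k,\qquad d_{\rm cvx}\le160\pi\sqrt k,\qquad d_{\rm add}=d_{\rm env}\le20 .$$

*Proof.* Take $N=n$ and let $\Theta^+$ be the pseudoinverse of $\Theta$. Define $\psi=\psi_0-Mq$, with $M$ large, by

$$\psi_0(v)=\|\Theta^+v\|^2,\qquad q(v)=\|v-\Theta\Theta^+v\|^2 .$$

Then $V$ is the range of $\Theta$, and $\psi(\Theta w)=\|w\|^2$.

*The diagonal shift.* Condition (3) implies $\sum_i\alpha_i\theta_i\theta_i^T\succeq I$. Taking traces gives $d_\alpha\ge k$.

*The envelope.* On $B\cap V$ one has $\psi_0\le4$. Lemmas 4.1(a) and 2.1 give $d_{\rm env}\le20$ for large $M$. The members of $\mathcal F$ differ by affine functions, so $\operatorname{conv}f-f$ does not depend on $f$. Hence $d_{\rm add}=d_{\rm env}$.

*The convex perturbation.* A *state* consists of a Gaussian vector $G$ with covariance $S$ and a finite list of vectors $a_j$ such that $S+\sum_ja_ja_j^T=I$. Define

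$$\varphi_0(x)=\sup_{\rm states}\Big\{T(x,G)+\sum_j\big(x[a_j]^2-4\|a_j\|^2\big)\Big\}.\tag{7}$$

Each expression in braces is convex and nonpositive on $B$. The standard Gaussian with the empty list shows that $\varphi_0\ge-4\sqrt k$.

Suppose $x\pm\Theta w\in B$, so that $\|w\|\le2$. Fix a state and put $a=\kappa Sw/8$. Lemma 4.2 applies. For every $\gamma$, the vector $G_\gamma$ together with the list extended by $a$ is again a state. Use this state at the point $x+\operatorname{sign}(\gamma)\Theta w$, and average over $\gamma$.

The average is at most $\frac12\varphi_0(x+\Theta w)+\frac12\varphi_0(x-\Theta w)$. It exceeds the value of the original state at $x$ by at least

$$\kappa\,a^Tw-4\|a\|^2+\sum_j(a_j^Tw)^2\ \ge\ \frac{\kappa^2}{16}\,w^TSw+w^T(I-S)w\ \ge\ \frac{\|w\|^2}{8\pi}.$$

Here the new nonnegative square has been dropped, and $S^2\preceq S$ has been used. Taking the supremum over states gives $\delta_{\Theta w}\varphi_0(x)\ge\|w\|^2/(8\pi)$. Lemma 4.1(b), applied to $8\pi\varphi_0$, completes the proof. □

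By the theorem of Nesterov (1998) in dual form, every $P\succeq0$ is dominated by a diagonal matrix of trace at most $\frac\pi2\max_Bx^TPx$. A convex perturbation with quadratic part $x^TPx$ and no higher terms has separation distance at least $\max_Bx^TPx$, hence at least $\frac2\pi d_\alpha$. For the function of Theorem 4.3, every quadratic d.c. decomposition thus has distance at least $2k/\pi$. The decomposition derived from (7) has distance $O(\sqrt k)$.

### 4.4. Underestimating a family of terms

When $R\ne0$, a convex perturbation can gain the full logarithmic factor.

**Theorem 4.4.** *Let $n\ge9$ and $k=\lfloor\log_9n\rfloor$. There is an $n\times n$ interval matrix with $d_\alpha\ge k$ and with $d_{\rm cvx}$ bounded by an absolute constant.*

*Proof.* Let $w_1,\dots,w_m$ be the $m=2^k$ vectors with entries $\pm1/\sqrt k$, and put $s=\sqrt{k/m}\le1$. The variables are $x\in\mathbb R^N$, $z\in\mathbb R^m$, and two variables $y^\pm_{jl}$ for each pair $j<l$. Here $N=n-m^2\ge5^k$. Define $\psi=\psi_0-Mq$ by $\psi_0=s^2\|z\|^2$ and

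$$q=\Big\|x-s\sum_lz_l\Theta w_l\Big\|^2+\sum_{j<l,\ \pm}\Big(y^\pm_{jl}-\frac{z_j\pm z_l}2\Big)^2+\sum_{j<l}\big(|y^+_{jl}|-|y^-_{jl}|\big)^2 .$$

The products $|y^+_{jl}||y^-_{jl}|$ enter $\psi$ with positive coefficients, so $\psi$ has the form (1).

The equation $|z_j+z_l|=|z_j-z_l|$ means that $z_jz_l=0$. Thus $V$ is the union of $m$ lines, spanned by vectors $v_l$ with $z=e_l$ and $x=s\Theta w_l$.

*The diagonal shift.* Since $s^2\sum_lw_lw_l^T=I$, every coordinate $i$ satisfies $\sum_l(v_l)_i^2\le1$. Summing (3) over the $v_l$ gives $\sum_i\alpha_i\ge ms^2=k$.

*The convex perturbation.* A state is now a Gaussian vector $G$ whose covariance satisfies $S\preceq I/k$ and $\operatorname{tr}S\ge\frac34$. Its set of *exceptional* indices is

$$J(S)=\{l:\ w_l^TSw_l<1/(2k)\}.$$

For uniformly random $l$, the number $w_l^TSw_l$ has mean at least $3/(4k)$ and variance at most $2\operatorname{tr}(S^2)/k^2\le2/k^3$. By Chebyshev's inequality, $J(S)$ has at most $32m/k$ elements. Define

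$$\varphi_0(x,z,y)=\sup_{\rm states}\Big\{T(x,G)-300(1-\operatorname{tr}S)+s^2\sum_{l\in J(S)}z_l^2\Big\}.$$

This function is convex and at most $32$ on $B$. The centered state with $S=I/k$ shows that it is at least $-4$. Any state whose value is within $1$ of the supremum satisfies $300(1-\operatorname{tr}S)\le37$, and so $\operatorname{tr}S\ge\frac78$.

Fix a point, such a state, and a step $v=\tau v_l$ that remains in $B$ in both directions. Then $|\tau|\le1$. Put $w=\tau sw_l$, so that $\psi_0(v)=\|w\|^2$. Two cases arise.

*Case 1: $l\in J(S)$.* Keep the state at both endpoints. The term $s^2z_l^2$ raises the average value by $\|w\|^2$.

*Case 2: $l\notin J(S)$.* Put $\lambda=\kappa/1200$ and $a=\lambda kSw$. Then

$$(\lambda k)^2w^TSw\le\lambda^2k^22^{-k}\le1,\qquad\|a\|\le\lambda\|w\|,\qquad a^Tw\ge\tfrac12\lambda\|w\|^2 .$$

Lemma 4.2 applies, and each $G_\gamma$ is a state because $\frac78-\lambda^2\ge\frac34$. Use $G_\gamma$ at the endpoint selected by $\operatorname{sign}(\gamma)$. The exceptional set can only grow, and the coordinates $z_j$ with $j\in J(S)$ do not move. The average value therefore rises by at least

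$$\kappa\,a^Tw-300\|a\|^2\ge\frac{\|w\|^2}{2400\pi}.$$

Taking the supremum over these states gives $\delta_v\varphi_0\ge\psi_0(v)/(2400\pi)$. Lemma 4.1(b), applied to $2400\pi(\varphi_0-32)$, completes the proof. □

### 4.5. Underestimators that are not additive

An additive perturbation must pay for every nonconvex direction allowed by $[H]$, even when no single function can use many of them.

**Theorem 4.5.** *Fix $t\in[1,\pi/2)$. There are constants $c_t,C_t>0$ such that, for all large $n$, some $n\times n$ interval matrix satisfies*

$$d_{\rm add}([H])\ge c_t\,n,\qquad d_{\rm env}([H]_t)\le C_t .$$

*Proof.* Choose $c\in(2t/\pi,1)$ and $\eta>0$ such that $b=\sqrt t\,(\kappa+\eta)$ satisfies $b^2<c$. Put $m=\lfloor n/(1+16/\eta^2)\rfloor$ and $p=n-m$.

Two standard estimates are needed. First, let $X_l$ be independent and centered with total variance $1$, let $h$ be 1-Lipschitz, and let $\gamma$ be standard normal. Then $|\mathbb Eh(\sum_lX_l)-\mathbb Eh(\gamma)|\le3\sum_l\mathbb E|X_l|^3$ (Chen *et al.*, 2011, Chapter 3). For $u$ uniform on $\{\pm1\}^m$, this gives

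$$\mathbb E|u^Tz|\le\kappa\|z\|+3\|z\|_\infty .$$

Second, let $u_1,\dots,u_p$ be independent copies of $u$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\|z\|\le1}\Big(\frac1p\sum_j|u_j^Tz|-\mathbb E|u^Tz|\Big)\le\frac4p\,\mathbb E\Big\|\sum_ju_j\Big\|\le4\sqrt{m/p}\le\eta .$$

There is consequently a $p\times m$ matrix $U$ with entries $\pm1$ such that

$$\tfrac1p\|Uz\|_1\le(\kappa+\eta)\|z\|+3\|z\|_\infty\qquad\text{for all }z.\tag{8}$$

In the variables $(z,y)\in\mathbb R^m\times\mathbb R^p$, define $[H]$ by

$$\psi(z,y)=\Big(\frac mp\|y\|_1\Big)^2-c\|z\|^2-M\Big\|y-\frac{Uz}m\Big\|^2 .$$

The first term is the contribution of the radius, so passing to $[H]_t$ multiplies it by $t$.

*The envelope.* Let $y=Uz/m$ with $\|z\|_\infty\le1$. By (8), the function (1) of $[H]_t$ is at most

$$\big(b\|z\|+3\sqrt t\,\big)^2-c\|z\|^2\le\frac{9tc}{c-b^2}.$$

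For large $M$, Lemmas 4.1(a) and 2.1 bound $d_{\rm env}([H]_t)$ in terms of $t$ alone.

*Additive perturbations.* Every point $(z,Uz/m)$ with $\|z\|_\infty\le1$ lies in $B$, and $\psi(e_l,Ue_l/m)=1-c$. Start at the origin and apply (2) along these $m$ directions in turn. The average of $\varphi(z,Uz/m)$ over $z\in\{\pm1\}^m$ is then at least $\varphi(0)+m(1-c)$. Since $\varphi\le0$, it follows that $-\varphi(0)\ge m(1-c)$. □

This loss also affects the lower bound used in branch and bound. Let $f\in\mathcal F$ be stationary at the center of the box. Every additive perturbation gives a bound of at most $f(0)-c_tn$. A single shifted tangent plane (4) certifies $\min_Bf\ge f(0)-4C_t$.

### 4.6. On the role of the factor π/2

Theorems 3.2 and 4.5 show that the advantage of the envelope falls from order $n$ to order $\log n$ exactly at $t=\pi/2$. Known hardness results show that the same widening is needed for any polynomial-time guarantee.

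**Proposition 4.6.** *Fix $t\in[1,\pi/2)$. Unless P = NP, no polynomial-time algorithm computes, for every rational interval matrix, a number $d$ with $d_{\rm env}([H])\le d\le K(n)\,d_{\rm env}([H]_t)$, whatever the function $K$.*

*Proof.* Following the reduction of Nemirovskii (1993), let $Q$ be positive definite, let $A=Q^{-1}$, and let all entries of $R$ equal $r$. Put

$$\omega=\max_{s\in\{\pm1\}^n}s^TQs=\max_{v\ne0}\frac{\|v\|_1^2}{v^TQ^{-1}v}.$$

By Lemma 2.1, $d>0$ when $r\omega>1$, and $d=0$ when $tr\omega\le1$. Bisection on $r$ then approximates $\omega$ within any fixed factor above $t$. Approximating $\omega$ within a fixed factor below $\pi/2$ is NP-hard for positive semidefinite $Q$ (Briët *et al.*, 2017). Adding a small multiple of the identity extends this to definite $Q$. □

## 5. Conclusions

The diagonal shift of αBB is within a factor $2\ln(2n)$ of every additive perturbation that can be derived from the same interval Hessian on a box. A change of functional form can therefore reduce the maximum separation distance by at most a logarithmic factor. Gains of order $n$ exist, but only for underestimators that are not additive. If the competitor's intervals are widened by $\pi/2$, the parameters of problem (5) are within $O(\log n)$ of the worst-case envelope and within $O(\sqrt{\log n})$ of every convex perturbation. None of these orders can be improved.

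The perturbations of Sections 4.3 and 4.4 establish asymptotic sharpness. Their constants are large, and no efficient way of evaluating them is claimed.

## References

Adjiman, C.S., Dallwig, S., Floudas, C.A. and Neumaier, A. (1998) A global optimization method, αBB, for general twice-differentiable constrained NLPs — I. Theoretical advances. *Comput. Chem. Engng* **22**, 1137–1158.

Ahmadi, A.A. and Hall, G. (2018) DC decomposition of nonconvex polynomials with algebraic techniques. *Math. Programming* **169**, 69–94.

Akrotirianakis, I.G. and Floudas, C.A. (2004) A new class of improved convex underestimators for twice continuously differentiable constrained NLPs. *J. Glob. Opt.* **30**, 367–390.

Alon, N., Makarychev, K., Makarychev, Y. and Naor, A. (2006) Quadratic forms on graphs. *Invent. Math.* **163**, 499–522.

Ben-Tal, A. and Nemirovski, A. (2002) On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Opt.* **12**, 811–833.

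Bomze, I.M. and Locatelli, M. (2004) Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches. *Comput. Opt. Appl.* **28**, 227–245.

Briët, J., Regev, O. and Saket, R. (2017) Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* **13**(15), 1–24.

Burkholder, D.L. (1984) Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* **12**, 647–702.

Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011) *Normal Approximation by Stein's Method.* Springer, Berlin.

Eldan, R. (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.

Floudas, C.A. and Kreinovich, V. (2007) On the functional form of convex underestimators for twice continuously differentiable functions. *Opt. Lett.* **1**, 187–192.

Hladík, M. (2015) On the efficient Gerschgorin inclusion usage in the global optimization αBB method. *J. Glob. Opt.* **61**, 235–253.

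Kalton, N., Konyagin, S.V. and Veselý, L. (2008) Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity* **12**, 221–240.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces.* Springer, Berlin.

Maranas, C.D. and Floudas, C.A. (1994) Global minimum potential energy conformations of small molecules. *J. Glob. Opt.* **4**, 135–170.

Megretski, A. (2001) Relaxations of quadratic programs in operator theory and system analysis. In *Systems, Approximation, Singular Integral Operators, and Related Topics*, pp. 365–392. Birkhäuser, Basel.

Meyer, C.A. and Floudas, C.A. (2005) Convex underestimation of twice continuously differentiable functions by piecewise quadratic perturbation: spline αBB underestimators. *J. Glob. Opt.* **32**, 221–258.

Nemirovski, A., Roos, C. and Terlaky, T. (1999) On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Programming* **86**, 463–473.

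Nemirovskii, A. (1993) Several NP-hard problems arising in robust stability analysis. *Math. Control Signals Systems* **6**, 99–105.

Nesterov, Yu. (1998) Semidefinite relaxation and nonconvex quadratic optimization. *Opt. Methods Softw.* **9**, 141–160.

Skjäl, A. and Westerlund, T. (2014) New methods for calculating αBB-type underestimators. *J. Glob. Opt.* **58**, 411–427.

Skjäl, A., Westerlund, T., Misener, R. and Floudas, C.A. (2012) A generalization of the classical αBB convex underestimation via diagonal and nondiagonal quadratic terms. *J. Opt. Theory Appl.* **154**, 462–490.
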